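# Compounding Ill-Posedness in Nested Instrumental Regression: A Minimax and Adaptive Spectral Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** When logged sequential decisions are confounded, proxy variables identify the value of a treatment plan through a chain of nonparametric instrumental regressions. Each link is ill-posed and takes the solution of the next link as its response. Existing work bounds the resulting compounding of errors or assumes it away, but does not determine how much of it is unavoidable. We settle this question under Sobolev smoothness and link conditions, for any fixed number $T$ of stages and with unknown operators. A backward spectral iteration, with resolutions tuned jointly across stages, attains the exact minimax rates for the nested regression function and for the value of the plan. For the value, the rate exponent is a product of one factor per stage. With identical stages, the required sample size is therefore doubly exponential in $T$ unless these factors equal one. Under severe ill-posedness it is a tower of height $T$. We also characterize the rates that one estimator can attain simultaneously over several smoothness classes. Unknown smoothness can cost a power of the sample size.

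## 1. Introduction

Firms and hospitals often have to evaluate a multi-period plan from historical records. The recorded decisions usually depended on information that was not stored, such as a physician's impression of a patient. Regressing outcomes on the recorded history then gives a biased answer. Proximal methods remove this bias by using noisy proxies of the missing information as regressors and instruments (Miao et al. 2022, Shi et al. 2022, Ying et al. 2023, Bennett and Kallus 2024).

These methods replace each regression in a backward recursion by a nonparametric instrumental variable (NPIV) regression. Meza and Singh (2021) call the resulting problem *nested NPIV* and identify its main difficulty: one inverse problem amplifies the error left by another. The optimal rates for a single NPIV regression are classical (Hall and Horowitz 2005, Chen and Reiß 2011). To our knowledge, they have not been determined even for two nested regressions. It has thus been unclear whether compounding is a defect of particular estimators or a property of the problem.

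Our starting point is the treatment of unconfounded batch Q-learning by Yi et al. (2025). They apply a spectral filter at each stage and split its error into bias, variance, and a multi-stage term inherited through the estimated response. They then select the regularization by comparing estimates with one another. We carry this scheme to ill-posed stages. The main change is that we keep the multi-stage term as a linear map instead of bounding its norm at every step. This shows that only a low-dimensional part of the later noise reaches the first stage.

Our contributions are as follows.

- **Method.** We give a backward iteration based on the gradient descent filter, a rule that ties the resolutions of all stages together, and a comparison rule for unknown smoothness.
- **Optimal rates.** We prove upper and lower bounds that match up to constants, under both mild and severe ill-posedness (Theorems 1 and 3).
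- **Adaptation.** We give a necessary and sufficient condition for a list of rates to be attainable simultaneously (Theorem 2).

Section 2 states the problem and reviews earlier work. Section 3 describes the estimators, and Section 4 gives the guarantees. Section 5 works through examples, and Section 6 concludes. The proofs are in Appendix B.

## 2. Problem setting and related work

### 2.1. Formulation connection: from confounded evaluation to nested regression

We observe $n$ independent copies of $(W_t,X_t,Z_t,R_t)_{t=1}^T$. The regressor $X_t$ and the instrument $Z_t$ take values in unit cubes, and $R_t$ is a reward. The weight $W_t\in[0,1]$ typically indicates that the logged treatment agrees with the plan. The functions $h_T,\dots,h_1$ solve

$$
E\big[W_t\{R_t+h_{t+1}(X_{t+1})-h_t(X_t)\}\mid Z_t\big]=0,\qquad h_{T+1}=0. \tag{1}
$$

The two targets are the function $h_1$ and the value $\tau=E[h_1(X_1)]$. If $Z_t=X_t$, then (1) is ordinary multi-stage regression.

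Let $(e_j)$ and $(\phi_k)$ be periodized, compactly supported orthonormal wavelet bases on the regressor and instrument cubes, ordered by resolution. We suppress their dependence on $t$. They satisfy $e_1=\phi_1=1$ and, for $N=1,2,4,\dots$,

$$
\sum_{N<j\le2N}|e_j(x)|\le C_b\sqrt N,\qquad \sum_{N<k\le2N}|\phi_k(z)|\le C_b\sqrt N. \tag{2}
$$

We identify a function with its coefficient sequence and write $\|u\|_s^2=\sum_j j^{2s}u_j^2$ and $\|u\|=\|u\|_0$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The projection onto the first $J$ coordinates is $\Pi_J$. Define

$$
(A_tu)_k=E[W_t\phi_k(Z_t)u(X_t)],\quad (B_tu)_k=E[W_t\phi_k(Z_t)u(X_{t+1})],\quad (r_t)_k=E[W_t\phi_k(Z_t)R_t],
$$

with $B_T=0$ and $B_0u=E[u(X_1)]$. All these objects are unknown. The model becomes

$$
A_th_t=r_t+B_th_{t+1},\qquad \tau=B_0h_1. \tag{3}
$$

### 2.2. Intrinsic phenomenon: compounding of ill-posedness

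Three exponents describe stage $t$. The function $h_t$ has smoothness $p_t$. The operator $A_t$ damps coordinate $j$ by $\nu_{t,j}=j^{-a_t}$. The operator $B_{t-1}$, which passes $h_t$ to the preceding stage, damps it at least by $j^{-c_t}$.

Heuristically, suppose that the right side of (3) carries an error $\varepsilon$. Solving at resolution $J$ passes on an error $J^{-p_t-c_t}+J^{a_t-c_t}\varepsilon$. The best $J$ gives $\varepsilon^{\rho_t}$, where

$$
\rho_t=\frac{p_t+c_t}{p_t+a_t}.
$$

This is the usual stability exponent in a Hilbert scale (Natterer 1984). The calculation does not say whether all stages can attain their worst case together. It also does not account for sampling noise, estimated operators, or unknown smoothness.

### 2.3. Related work

**2.3.1. Instrumental regression.** Under link conditions, the optimal squared error for one stage is $n^{-2p/(2p+2a+1)}$ (Chen and Reiß 2011). Breunig and Johannes (2016) study linear functionals. Meunier et al. (2024) and Baquet and Van Bever (2026) analyze kernel estimators with spectral filters. The two stages of those estimators solve a single moment equation, which is the case $T=1$ here.

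**2.3.2. Nested and sequential problems.** Meza and Singh (2021) is the closest work. They obtain mean square upper bounds for two nested equations over general function classes, and use a relative well-posedness condition to limit compounding. Miao et al. (2022) treat many stages under a bounded measure of transition ill-posedness, which corresponds to $c_t=a_t$ in our scale. Our function classes are more specific than theirs. Within them we cover every $c_t\in[0,a_t]$ and prove matching lower bounds.

**2.3.3. Spectral filters and adaptive selection.** The gradient descent filter is studied by Yao et al. (2007). Undersmoothing a preliminary estimate goes back at least to Goldstein and Messer (1992), and Newey and Robins (2018) use separate subsamples to remove products of estimation errors. Our selection rule descends from Lepskii (1990). It uses an auxiliary estimator for each pair of candidates, as in Cai and Low (2005) and Goldenshluger and Lepski (2011). It compares two candidates along their difference, as in Goldenshluger (2009). The obstruction in Theorem 2 is a between-class modulus in the sense of Cai and Low, which we compute for the nested problem.

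## 3. Methodology

### 3.1. Road-map: backward spectral iteration

Stage $t$ uses $J_t$ regressor functions and $K_t=\kappa J_t$ instrument functions, for a fixed integer $\kappa\ge2$. Put

$$
\nu_t=\nu_{t,J_t},\qquad \mu_t=\nu_tJ_t^{-p_t},\qquad \chi_t=J_t^{-p_t-c_t}.
$$

Truncating $h_t$ perturbs its own equation by order $\mu_t$ and the preceding equation by order $\chi_t$. Given $J_1$, we call the resolutions *balanced* if

$$
J_{t+1}=\big\lceil\mu_t^{-1/(p_{t+1}+c_{t+1})}\big\rceil,\qquad t<T. \tag{4}
$$

Split the sample into $2T+1$ parts of size $n_0=\lfloor n/(2T+1)\rfloor$. Each stage has a pilot part and a working part, and the last part is reserved for $\tau$. From each working part take $L=\lceil\log_2n\rceil$ disjoint batches, of sizes $n_i=\lfloor n_0/(2(L-i+1)^2)\rfloor$. Write $e^J$ and $\phi^K$ for the vectors of leading basis functions.

**Algorithm 1 (backward spectral iteration).** Choose $J_2,\dots,J_T$ by (4) and set $\hat h_{T+1}=0$. For $t=T,\dots,1$:

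1. Let $\hat A_t$ be the pilot average of $W_t\phi^{K_t}(Z_t)e^{J_t}(X_t)^\top$, and let $G_t$ be its pseudoinverse.
2. Set $u_t^0=0$. With $\hat E_i$ denoting the average over batch $i$, compute for $i=1,\dots,L$
$$
u_t^i=u_t^{i-1}+G_t\hat E_i\big[W_t\phi^{K_t}(Z_t)\{R_t+\hat h_{t+1}(X_{t+1})-u_t^{i-1}(X_t)\}\big].
$$
3. Set $\hat h_t=u_t^L$.

Return $\hat h_1$ and the average $\hat\tau$ of $\hat h_1(X_1)$ over the reserved part.

To describe the error, let $D_t=\operatorname{diag}(\nu_{t,j})_{j\le J_t}$, $\bar h_t=\Pi_{J_t}h_t$ and $\bar A_t=\Pi_{K_t}A_t\Pi_{J_t}$. Define

$$
H_t=D_tG_t,\qquad S_t=H_t\bar A_tD_t^{-1},\qquad Q_t=I-S_t,\qquad F_t=\Pi_{K_t}B_t\Pi_{J_{t+1}}D_{t+1}^{-1},
$$

$$
v_t=\Pi_{K_t}\{A_t(h_t-\bar h_t)-B_t(h_{t+1}-\bar h_{t+1})\},\qquad w_t=D_t(\hat h_t-\bar h_t).
$$

Terms involving stage $T+1$ are zero. Let $\zeta_{t,i}$ be the batch average in step 2 minus its conditional mean given the pilots and all previously used batches. With the gradient descent filter $g_i(\sigma)=\sum_{l=0}^{i-1}(1-\sigma)^l$, Lemma 2 gives

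$$
w_t=\underbrace{g_L(S_t)H_tv_t-Q_t^LD_t\bar h_t}_{\text{bias }b_t}
+\underbrace{\sum_{i=1}^LQ_t^{L-i}H_t\zeta_{t,i}}_{\text{noise }\xi_t}
+\underbrace{U_tw_{t+1}}_{\text{multi-stage error}},\qquad U_t=g_L(S_t)H_tF_t. \tag{5}
$$

The filter removes the pilot error geometrically. Given the pilots, $b_t$ and $U_t$ are fixed and $\xi_t$ is centered.

### 3.2. Algorithm design: adaptation by directional comparisons

For $p=(p_1,\dots,p_T)$, set $\alpha_1=\delta_1=1$ and, for $t\ge2$,

$$
\alpha_t=\alpha_{t-1}\frac{p_{t-1}+a_{t-1}}{p_t+c_t},\qquad
\delta_t=\min\{\delta_{t-1},\ \alpha_t\min(1,2c_t)\}.
$$

Define

$$
\Gamma(p)=\max_{s\le T}\{2\alpha_s(p_s+a_s)+\delta_s\},\qquad
\Gamma^\circ(p)=2\alpha_T(p_T+a_T)=\frac{2(p_1+c_1)}{\prod_t\rho_t}. \tag{6}
$$

When $p$ is known, we use

$$
J_1=\lceil n^{1/\Gamma}\rceil\ \text{ for }h_1,\qquad J_1=\lceil n^{1/\Gamma^\circ}\rceil\ \text{ for }\tau. \tag{7}
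$$

Now suppose that $(a_t,c_t)$ are known, but $p$ is only known to lie in a finite set $\mathcal P$. Let $\theta$ denote the target, either $h_1$ or $\tau$. The user specifies a desired exponent $\beta(p)$ for each class. Put $\varepsilon_p^2=n^{-\beta(p)}\log n$, and write $p\wedge p'$ for the coordinatewise minimum.

**Algorithm 2 (adaptive selection).**

1. On the first half of the sample, compute an estimate $\hat\theta_p$ for each $p\in\mathcal P$ by Algorithm 1 and (7).
2. On the second half, compute $\tilde\theta_{p\wedge p'}$ for each pair by Algorithm 1, with smoothness $p\wedge p'$ and $J_1=\lceil n^{1/\Gamma^\circ(p\wedge p')}\rceil$.
3. Let $v_{pp'}$ be the unit vector along $\hat\theta_p-\hat\theta_{p'}$, or zero if the two coincide. Accept $p$ if
$$
|\langle\hat\theta_p-\tilde\theta_{p\wedge p'},v_{pp'}\rangle|\le2\varepsilon_{p'}\quad\text{for all }p'\in\mathcal P\text{ with }\varepsilon_{p'}\ge\varepsilon_p.
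$$
4. Return an accepted estimate with the smallest $\varepsilon_p$. Return zero if none is accepted.

## 4. Theoretical behavior

The following assumptions hold for every stage, with a common constant $M$.

**Assumption 1.** $|R_t|\le M$. The pair $(X_t,Z_t)$, and the pair $(X_{t+1},Z_t)$ for $t<T$, have densities bounded by $M$.

**Assumption 2.** $\|h_t\|_{p_t}\le M$, where $p_t>1/2$.

For sufficiently regular wavelets, this is a Sobolev ball whose order exceeds half the dimension of $X_t$.

**Assumption 3.** For every $u$, $\|A_tu\|^2\le M^2\sum_j\nu_{t,j}^2u_j^2$. For every $J$ and every $u=\Pi_Ju$,

$$
\|\Pi_{\kappa J}A_tu\|^2\ge M^{-2}\sum_j\nu_{t,j}^2u_j^2.
$$

Here $\nu_{t,j}=j^{-a_t}$ with $a_t>1/2$.

This is a sieve link condition of the standard kind (Chen and Reiß 2011, Breunig and Johannes 2016). It makes the solution of (1) unique. The restriction $a_t>1/2$ is forced by Assumption 1, which makes $A_t$ Hilbert–Schmidt.

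**Assumption 4.** $\|B_{t-1}u\|\le M\|u\|_{-c_t}$ for every $u$, where $0\le c_t\le a_t$.

The case $c_t=0$ follows from Assumption 1, so it places no further restriction on the transitions.

Let $\mathcal M(p)$ be the set of laws satisfying (1) and Assumptions 1–4. We take $M\ge M_0$, where $M_0$ depends only on $(a_t)$ and the bases. All statements concern large $n$. Constants in $\lesssim$ and $\asymp$ may depend on $T$, $M$, $\kappa$, the exponents, and the bases.

**Theorem 1 (minimax rates).**

$$
\inf_{\hat h}\sup_{\mathcal M(p)}E\|\hat h-h_1\|^2\asymp n^{-2p_1/\Gamma(p)},\qquad
\inf_{\hat\tau}\sup_{\mathcal M(p)}E(\hat\tau-\tau)^2\asymp n^{-\prod_{t=1}^T\rho_t}.
$$

*Algorithm 1 with tuning (7) attains both rates, once its output is projected onto the ball of radius $n$. The lower bounds hold even if the law of $(W_t,X_t,Z_t)_{t\le T}$ is revealed.*

For $T=1$, the first rate is the classical one. The value can be estimated at the parametric rate uniformly over $\mathcal M(p)$ if and only if $c_t=a_t$ at every stage. If all stages share the exponents $(p,a,c)$, then estimating $\tau$ to accuracy $\varepsilon$ takes

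$$
n\asymp\varepsilon^{-2\lambda^T},\qquad \lambda=\frac{p+a}{p+c}.
$$

The term $\delta_s$ in (6) counts directions: about $J_1^{\delta_s}$ directions of the noise at stage $s$ can reach stage 1 at full amplification.

To state the adaptation result, define two exponents for each target.

| Target | Minimax exponent $\beta^*(p)$ | Directional exponent $\beta^\circ(p)$ |
|---|---|---|
| $h_1$ | $2p_1/\Gamma(p)$ | $2p_1/\Gamma^\circ(p)$ |
| $\tau$ | $\prod_t\rho_t$ | $\prod_t\rho_t$ |

Call $\beta:\mathcal P\to(0,\infty)$ *attainable* if a single estimator satisfies, for every $p\in\mathcal P$ and every $\eta>0$,

$$
\sup_{P\in\mathcal M(p)}P\big(\|\hat\theta-\theta\|^2>n^{-\beta(p)+\eta}\big)\to0.
$$

**Theorem 2 (attainable rates).** *For either target, $\beta$ is attainable if and only if*

$$
\beta(p)\le\beta^*(p)\quad\text{and}\quad\min\{\beta(p),\beta(p')\}\le\beta^\circ(p\wedge p')\qquad\text{for all }p,p'\in\mathcal P. \tag{8}
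$$

*Under (8), Algorithm 2 has squared error at most $25n^{-\beta(p)}\log n$ with probability $1-O(1/\log n)$, uniformly over each $\mathcal M(p)$.*

If $\mathcal P$ is totally ordered coordinatewise, then $\beta=\beta^*$ satisfies (8), because $\beta^*\le\beta^\circ$. This covers an unknown smoothness shared by all stages.

Suppose instead that $c_t<a_t$ for all $t$. Then $\prod_t\rho_t$ is strictly increasing in each $p_t$, so any two incomparable vectors violate (8) for $\beta=\beta^*$. In that case the minimax exponents for $\tau$ are simultaneously attainable *if and only if* $\mathcal P$ is totally ordered.

**Theorem 3 (severe ill-posedness).** *Replace the weights in Assumption 3 by $\nu_{t,j}=\exp(-j^{a_t})$ with $a_t>0$, and allow any $c_t\ge0$. Let $\log^{(T)}$ denote the $T$-fold iterated logarithm. The minimax squared risks for $h_1$ and $\tau$ are of order*

$$
(\log^{(T)}n)^{-2p_1/a_1}\qquad\text{and}\qquad(\log^{(T)}n)^{-2(p_1+c_1)/a_1},
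$$

*respectively.*

## 5. Worked examples

The numbers in this section are computed from the theorems. No simulation is involved.

**Effect of the horizon.** Let $p_t=a_t=1$ and $c_t=c$. Each entry gives the minimax exponents for $(h_1,\tau)$.

| | $T=1$ | $T=2$ | $T=3$ |
|---|---|---|---|
| $c=0$ | $(2/5,\ 1/2)$ | $(1/4,\ 1/4)$ | $(1/8,\ 1/8)$ |
| $c=1/2$ | $(2/5,\ 3/4)$ | $(6/19,\ 9/16)$ | $(18/73,\ 27/64)$ |
| $c=1$ | $(2/5,\ 1)$ | $(2/5,\ 1)$ | $(2/5,\ 1)$ |

**Effect of joint tuning.** Take $c=0$. Starting from the optimal $L^2$ bound at the last stage and propagating it as in Section 2.2 gives exponents $1/5$ and $1/10$ for $T=2$ and $T=3$. Joint tuning gives $1/4$ and $1/8$. The later stages should be undersmoothed, because most of their noise never reaches the target.

**Effect of unknown smoothness.** Let $T=2$, $a_t=1$ and $c_t=0$. For either target, the classes $p=(1,3)$ and $p'=(3,1)$ both have minimax rate $n^{-3/8}$. However, $\beta^\circ(p\wedge p')=1/4$. An analyst who does not know which stage is the rough one cannot improve on the exponent $1/4$ in both classes.

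## 6. Conclusion and future work

Compounding of ill-posedness is intrinsic to the nested moment model. A jointly tuned spectral recursion incurs exactly the unavoidable amount, and (8) describes the further cost of unknown smoothness.

The results have limits. The horizon is fixed, and the tuning uses $(a_t,c_t)$. Assumption 1 excludes continuous covariates shared by a regressor and its instrument. The lower bounds concern the model defined by (1), and their designs vary with $n$. Quantitative restrictions on a latent state could permit faster rates, and identifying such restrictions is a natural next step.

## Appendix A. Theoretical challenges

**Challenge 1: Preserving the direction of inherited noise.** A bound on $\|w_{t+1}\|$ treats noise as adversarial and loses a power of $n$. Independent batches let us use Frobenius norms of the products of the $U_t$ instead.

**Challenge 2: Aligning the worst cases.** The lower bound needs one probability law in which every stage amplifies the same perturbation. Its operators must move many directions between resolutions while all densities stay bounded and positive.

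**Challenge 3: Locating roughness.** A rough component of $h_t$ and a rough component of $h_{t+1}$ can produce nearly the same data. This is the source of the pair condition in (8).

## Appendix B. Proofs

We first bound the error of Algorithm 1 for any balanced resolutions. We then construct hard instances for the same resolutions. The theorems follow by choosing $J_1$.

Sections B.1–B.3 apply to both weight sequences. In both cases $\nu_{t,j}\le1$ is decreasing, $\nu_{t,j}\lesssim j^{-c_t}$, and $\max_{j\le J}j^{-c_t}/\nu_{t,j}\lesssim J^{-c_t}/\nu_{t,J}$. Together with (4), this gives

$$
\chi_{t+1}\le\mu_t\lesssim\chi_{t+1},\qquad \mu_t\lesssim\chi_t,\qquad \mu_T\lesssim\mu_t. \tag{9}
$$

Define the effective number of directions by $d_1=J_1$ and

$$
d_s=\min\{d_{s-1},\,J_s^{\min(1,2c_s)}\},\qquad s\ge2.
$$

### B.1. Key lemmas

In Sections B.1 and B.2 we assume that, for a fixed $\eta>0$,

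$$
n\mu_T^2\ge\eta,\qquad J_t\nu_t^{-2}\le n^{1-\eta}\quad(t\le T). \tag{10}
$$

Constants may depend on $\eta$. By (9), $n\mu_t^2\gtrsim1$ for every $t$.

**Lemma 1.** *Let $\mathcal E$ be the event that $\|\hat A_t-\bar A_t\|\le\nu_t/(4M)$ for all $t$. Then $P(\mathcal E^c)\le n^{-3}$. On $\mathcal E$,*

$$
\|H_t\|\le2M,\qquad \|Q_t\|\le\tfrac12,\qquad \|D_t^{-1}Q_tD_t\|\le\tfrac12,\qquad \|g_i(S_t)\|\le2.
$$

*Proof.* We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). Let $Y_i$ be independent centered $K\times J$ matrices with $\|Y_i\|\le R$, and let $V$ bound both $\|\sum EY_iY_i^\top\|$ and $\|\sum EY_i^\top Y_i\|$. Then

$$
P\Big(\Big\|\sum Y_i\Big\|\ge x\Big)\le(K+J)\exp\Big(-\frac{x^2/2}{V+Rx/3}\Big).
$$

By (2), $\|e^{J_t}(x)\|^2+\|\phi^{K_t}(z)\|^2\lesssim J_t$. The marginal densities are at most $M$, so we may take $R\lesssim J_t$ and $V\lesssim n_0J_t$. At $x=n_0\nu_t/(4M)$, the fraction in the exponent is $\gtrsim n\nu_t^2/J_t\ge n^\eta$. This proves the probability bound.

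By Assumption 3, the smallest singular value of $\bar A_tD_t^{-1}$ is at least $1/M$. On $\mathcal E$, that of $\hat A_tD_t^{-1}$ is at least $1/(2M)$. Hence $G_t\hat A_t=I$, and $H_t$ is the pseudoinverse of $\hat A_tD_t^{-1}$, so $\|H_t\|\le2M$. The other bounds follow from

$$
Q_t=H_t(\hat A_t-\bar A_t)D_t^{-1},\qquad D_t^{-1}Q_tD_t=D_t^{-1}H_t(\hat A_t-\bar A_t),\qquad g_i(S_t)=\sum_{l<i}Q_t^l.\qquad\square
$$

**Lemma 2.** *For $0\le i\le L$,*

$$
D_t(u_t^i-\bar h_t)=-Q_t^iD_t\bar h_t+g_i(S_t)H_t(v_t+F_tw_{t+1})+\sum_{l=1}^iQ_t^{i-l}H_t\zeta_{t,l}. \tag{11}
$$

*In particular, (5) holds. On $\mathcal E$, we have $\|v_t\|+\|b_t\|\lesssim\mu_t$ and, for $t<T$,*

$$
\|F_t\|+\|U_t\|\lesssim\frac{\mu_t}{\mu_{t+1}},\qquad
\|U_t\|_F^2\lesssim J_{t+1}^{\min(1,2c_{t+1})}\frac{\mu_t^2}{\mu_{t+1}^2}. \tag{12}
$$

*Proof.* By (3), the conditional mean of the batch average in step 2 is

$$
\Pi_{K_t}(r_t+B_t\hat h_{t+1}-A_tu_t^{i-1})=-\bar A_t(u_t^{i-1}-\bar h_t)+v_t+F_tw_{t+1}.
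$$

Therefore

$$
D_t(u_t^i-\bar h_t)=Q_tD_t(u_t^{i-1}-\bar h_t)+H_t(v_t+F_tw_{t+1}+\zeta_{t,i}),
$$

and iterating gives (11).

Assumptions 2–4 give $\|v_t\|\le M^2(\mu_t+\chi_{t+1})\le2M^2\mu_t$, where $\chi_{T+1}=0$. Also $\|Q_t^LD_t\bar h_t\|\le M/n\lesssim\mu_t$. This bounds $b_t$.

By Assumption 4 and (9),

$$
\|F_t\|\le M\max_{j\le J_{t+1}}\frac{j^{-c_{t+1}}}{\nu_{t+1,j}}\lesssim\frac{\chi_{t+1}}{\mu_{t+1}}\le\frac{\mu_t}{\mu_{t+1}}.
$$

Since $F_t$ has $J_{t+1}$ columns, $\|F_t\|_F^2\le J_{t+1}\|F_t\|^2$. Moreover, $B_t$ is an integral operator whose kernel is bounded by $M$, so $\|B_t\|_F\le M$. This gives a second bound,

$$
\|F_t\|_F\le\frac{M}{\nu_{t+1}}=MJ_{t+1}^{c_{t+1}}\frac{\chi_{t+1}}{\mu_{t+1}}.
$$

Finally $\|g_L(S_t)H_t\|\le4M$, so the same bounds hold for $U_t$ up to a constant. $\square$

Write $E'$ for expectation conditional on all pilot parts.

**Lemma 3.** *On $\mathcal E$, for every $t$, we have $\max_iE'\|u_t^i\|^2\lesssim1$ and $\|E'\xi_t\xi_t^\top\|\lesssim1/n$.*

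*Proof.* For fixed functions $\psi$ and $u$, Assumption 1 gives $E[\psi(Z_t)^2u(X_t)^2]\le M\|\psi\|^2\|u\|^2$. The same holds with $X_{t+1}$ in place of $X_t$. Each batch is independent of the functions evaluated on it. Hence the $\zeta_{t,i}$ are martingale differences, and

$$
\|E'\zeta_{t,i}\zeta_{t,i}^\top\|\lesssim\frac{(L-i+1)^2}{n}\big(1+E'\|\hat h_{t+1}\|^2+E'\|u_t^{i-1}\|^2\big). \tag{13}
$$

At any stage, the first claim implies the second, because the $\zeta_{t,i}$ are uncorrelated and $\sum_i4^{-(L-i)}(L-i+1)^2\lesssim1$.

We prove the first claim by backward induction. Suppose both claims hold for all stages $s>t$. Then every matrix $V$ determined by the pilots satisfies

$$
E'\|V(b_s+\xi_s)\|^2\lesssim\|V\|^2\mu_s^2+\|V\|_F^2/n\qquad(s>t). \tag{14}
$$

Multiply (11) by $D_t^{-1}$ and consider its terms in turn. By Lemmas 1 and 2,

$$
\|D_t^{-1}Q_t^iD_t\bar h_t\|\le M,\qquad \|D_t^{-1}g_i(S_t)H_tv_t\|\lesssim\mu_t/\nu_t\le1.
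$$

By (5), the inherited term equals $\sum_{s>t}V_s(b_s+\xi_s)$, where

$$
V_s=D_t^{-1}g_i(S_t)H_tF_tU_{t+1}\cdots U_{s-1}.
$$

This matrix has $J_t$ rows, and (12) gives $\|V_s\|\lesssim J_t^{-p_t}/\mu_s$. By (14), each summand has second moment of order at most

$$
J_t^{-2p_t}\Big(1+\frac{J_t}{n\mu_s^2}\Big)\lesssim J_t^{1-2p_t}\le1.
$$

For the last term, $\|D_t^{-1}Q_t^{i-l}H_t\|_F^2\lesssim4^{-(i-l)}J_t\nu_t^{-2}$. Using (13) and (10), we obtain

$$
E'\|u_t^i\|^2\le C+CL^2n^{-\eta}\max_{l<i}E'\|u_t^l\|^2.
$$

For large $n$, $CL^2n^{-\eta}\le1/2$. Since $u_t^0=0$, induction on $i$ gives $E'\|u_t^i\|^2\le2C$. $\square$

### B.2. Proof of the estimation error bound

**Proposition 1.** *Let the resolutions be balanced and satisfy (10). Uniformly over $\mathcal M(p)$ and over fixed $v$ with $\|v\|\le1$,*

$$
E\big[\|\hat h_1-h_1\|^21_{\mathcal E}\big]\lesssim J_1^{-2p_1}\Big(1+\sum_{s=1}^T\frac{d_s}{n\mu_s^2}\Big), \tag{15}
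$$

$$
E\big[\langle\hat h_1-h_1,v\rangle^21_{\mathcal E}\big]\lesssim J_1^{-2p_1},\qquad
E\big[(\hat\tau-\tau)^21_{\mathcal E}\big]\lesssim\chi_1^2. \tag{16}
$$

*Proof.* Work on $\mathcal E$. By Lemma 3, (14) holds at every stage. For a fixed matrix $U_0$, put $V_s=U_0U_1\cdots U_{s-1}$. Unrolling (5) gives

$$
E'\|U_0w_1\|^2\lesssim\sum_s\big(\|V_s\|^2\mu_s^2+\|V_s\|_F^2/n\big),\qquad \|V_s\|\lesssim\|U_0\|\frac{\mu_1}{\mu_s}. \tag{17}
$$

First take $U_0=D_1^{-1}$. Then $\|U_0\|\mu_1=J_1^{-p_1}$ and $\|U_0\|_F^2\le J_1\|U_0\|^2$. The Frobenius norm of a product is at most the Frobenius norm of any one factor times the operator norms of the others. Choosing the best factor and using (12) gives

$$
\|V_s\|_F^2\lesssim d_sJ_1^{-2p_1}/\mu_s^2.
$$

Since $\|h_1-\bar h_1\|\le MJ_1^{-p_1}$, we obtain (15).

If $U_0$ is a row, then $\|V_s\|_F=\|V_s\|$. Because $n\mu_s^2\gtrsim1$, the sum in (17) is then $\lesssim\|U_0\|^2\mu_1^2$. The choice $U_0=(\Pi_{J_1}v)^\top D_1^{-1}$ proves the first part of (16).

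For the second part, take $U_0=B_0\Pi_{J_1}D_1^{-1}$, whose norm is $\lesssim\chi_1/\mu_1$. We have

$$
\hat\tau-\tau=(\hat\tau-B_0\hat h_1)+U_0w_1-B_0(h_1-\bar h_1).
$$

The last term is at most $M^2\chi_1$ in absolute value. By Lemma 3, the first has second moment $\lesssim1/n\lesssim\mu_1^2\lesssim\chi_1^2$. $\square$

### B.3. Proof of the lower bounds

**Lemma 4.** *Let $N$ be a power of two, and let $y_1,\dots,y_d\in\mathbb R^N$ be orthonormal. There is an orthogonal matrix $O$ with entries bounded by $2\sqrt{\log(2N)/N}$ in absolute value such that every entry of every $Oy_i$ equals $\pm N^{-1/2}$.*

*Proof.* Complete the $y_i$ to the columns of an orthogonal matrix $Y$. Let $\mathsf H$ be a normalized Hadamard matrix, and let $\mathsf S$ be diagonal with independent random signs. Put $O=\mathsf H\mathsf SY^\top$. Then each $Oy_i$ is a signed column of $\mathsf H$.

Each entry of $O$ is a Rademacher sum whose squared coefficients add to $1/N$. By Hoeffding's inequality, it violates the stated bound with probability at most $1/(2N^2)$. A union bound over the $N^2$ entries finishes the proof. $\square$

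**Proposition 2.** *Let the resolutions be balanced for $p$, and fix $C_1>0$. Constants below may depend on $C_1$.*

*(a) Suppose $n\mu_s^2\le C_1d_s$ for some $s$. For every estimator there is a law in $\mathcal M(p)$ under which $\|\hat h-h_1\|\gtrsim J_1^{-p_1}$ with probability at least $1/7$.*

*(b) Suppose $p=p'\wedge p''$ and $n\mu_T^2\le C_1$. There are laws $P'\in\mathcal M(p')$ and $P''\in\mathcal M(p'')$ such that*

$$
\mathrm{TV}(P'^{\otimes n},P''^{\otimes n})\le\tfrac12,\qquad \|h_1'-h_1''\|\gtrsim J_1^{-p_1},\qquad |\tau'-\tau''|\gtrsim\chi_1.
$$

*In each part, all laws used share one distribution of $(W_t,X_t,Z_t)_{t\le T}$.*

*Proof.* For (a), let $d$ be the largest power of two not exceeding $d_s$. For (b), take $s=T$ and $d=1$. In both cases $d\le J_t$ for $t\le s$, and $\sqrt d\le J_t^{c_t}$ for $2\le t\le s$.

**Step 1: Directions.** For $t\le s$, let $N_t$ be the power of two in $[J_t,2J_t)$. Divide the index block $(N_t,2N_t]$ into $d$ equal groups. Let $f_{t,i}$ be $\sqrt{d/N_t}$ times the sum of the $e_j$ in group $i$. These functions are orthonormal and have mean zero. Their indices lie in $(J_t,4J_t]$, and (2) gives

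$$
\sum_{i\le d}|f_{t,i}(x)|\le C_b\sqrt d. \tag{18}
$$

**Step 2: Instruments.** For each $t$ and each dyadic block $I=(N,2N]$, choose an orthogonal matrix $O^{t,I}$ with the entry bound of Lemma 4. For $t\le s$ and $N=N_t$, apply that lemma to the normalized versions of the vectors $(\nu_{t,j}(f_{t,i})_j)_{j\in I}$. They are orthogonal because their supports are disjoint. Define

$$
k_t(x,z)=1+\gamma_0\sum_I\sum_{j,k\in I}O^{t,I}_{kj}\nu_{t,j}e_j(x)\phi_k(z).
$$

By (2), block $(N,2N]$ contributes at most $2\gamma_0C_b^2\nu_{t,N}\sqrt{N\log(2N)}$ in absolute value. This is summable over dyadic $N$ for both weight sequences. Fix $\gamma_0\le1$ small enough that $1/2\le k_t\le3/2$. Then $k_t$ is a density with uniform marginals.

Its conditional expectation operator $\mathcal A_t$ satisfies

$$
\|\mathcal A_tu\|^2=u_1^2+\gamma_0^2\sum_{j\ge2}\nu_{t,j}^2u_j^2, \tag{19}
$$

and maps the first $J$ coordinates into the first $2J$. Put $\psi_{t,i}=\mathcal A_tf_{t,i}/\nu_t$. These functions are orthogonal, have mean zero, and have norm at most one. By Lemma 4, their coefficients are at most $N_t^{-1/2}$ in absolute value. Hence $\|\psi_{t,i}\|_\infty\le C_b$.

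**Step 3: Transitions.** Let $\gamma\in(0,1)$ be a small constant, and put $\omega_t=\gamma^{T+1-t}J_t^{-p_t}$. For $2\le t\le s$, define

$$
\ell_t=\frac{\omega_{t-1}\nu_{t-1}}{\omega_t}=\gamma\frac{\mu_{t-1}}{\chi_t}J_t^{-c_t},\qquad
q_t(z,x)=1+\ell_t\sum_{i\le d}\psi_{t-1,i}(z)f_{t,i}(x).
$$

For $t>s$, let $q_t=1$. By (9), $\ell_t\le C\gamma J_t^{-c_t}$. By (18), $|q_t-1|\le C_b^2\ell_t\sqrt d\le C\gamma$. Here and below, $C$ does not depend on $\gamma$. For small $\gamma$, each $q_t$ is therefore a density in $[1/2,3/2]$ with uniform marginals.

Its conditional expectation operator $\mathcal B_{t-1}$ satisfies, again for small $\gamma$,

$$
\|\mathcal B_{t-1}u\|\le\|u\|_{-c_t},\qquad \mathcal B_{t-1}f_{t,i}=\ell_t\psi_{t-1,i}\quad(2\le t\le s). \tag{20}
$$

Indeed, $\|\mathcal B_{t-1}u\|^2\le u_1^2+\ell_t^2\sum_{N_t<j\le2N_t}u_j^2$ for $t\le s$, and $\|\mathcal B_{t-1}u\|=|u_1|$ for $t>s$.

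**Step 4: The law of an observation.** Let $W$ be a fair Bernoulli variable, and set every $W_t=W$.

- Given $W=1$, let $X_1,Z_1,X_2,Z_2,\dots$ be the Markov chain in which $(X_t,Z_t)$ has density $k_t$ and $(Z_{t-1},X_t)$ has density $q_t$.
- Given $W=0$, let $X_1$ have density $1+\gamma J_1^{-c_1}f$, where $f=d^{-1/2}\sum_if_{1,i}$. The other regressors and the instruments are independent and uniform, and all rewards are zero.

By (18), $\|f\|_\infty\le C_b$, so the last density also lies in $[1/2,3/2]$ for small $\gamma$. We have

$$
A_t=\tfrac12\mathcal A_t,\qquad B_t=\tfrac12\mathcal B_t\ \ (1\le t<T),\qquad B_0u=u_1+\tfrac\gamma2J_1^{-c_1}\langle u,f\rangle.
$$

By (19) and (20), the density bounds and Assumptions 3 and 4 hold for small $\gamma$, with $M_0=2/\gamma_0$.

Given functions $h=(h_t)$, put $m_t=\mathcal A_th_t-\mathcal B_th_{t+1}$, with $\mathcal B_T=0$. Suppose that $\|m_t\|_\infty\le1/2$ for all $t$. Given $W=1$ and all regressors and instruments, draw independent rewards $R_t\in\{\pm1\}$ with means $m_t(Z_t)$. The resulting law $P_h$ satisfies (1).

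The Kullback–Leibler divergence between random signs with means $m,m'\in[-1/2,1/2]$ is at most $(m-m')^2/(1-m'^2)$. Pinsker's inequality therefore gives

$$
\mathrm{TV}(P_h^{\otimes n},P_{h'}^{\otimes n})^2\le n\sum_t\|m_t-m_t'\|^2. \tag{21}
$$

**Step 5: Proof of (a).** For $\sigma\in\{\pm1\}^d$, set

$$
h_t^\sigma=\omega_td^{-1/2}\sum_i\sigma_if_{t,i}\quad(t\le s),\qquad h_t^\sigma=0\quad(t>s).
$$

For small $\gamma$ and $t\le s$,

$$
\|h_t^\sigma\|_{p_t}\le4^{p_t}\gamma\le1,\qquad \|\mathcal A_th_t^\sigma\|_\infty\le C_b\gamma\mu_t\sqrt d\le C_b\gamma\le\tfrac12.
$$

By (20) and the definition of $\ell_t$,

$$
\mathcal A_th_t^\sigma=\mathcal B_th_{t+1}^\sigma\qquad(t<s). \tag{22}
$$

Thus $m_t=0$ for $t\ne s$, $m_s=\mathcal A_sh_s^\sigma$, and $P_{h^\sigma}\in\mathcal M(p)$.

If $\sigma$ and $\sigma'$ differ in one coordinate, the right side of (21) is at most $4\gamma^2n\mu_s^2/d\le8\gamma^2C_1$. This is at most $1/4$ for small $\gamma$.

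Given an estimator $\hat h$, let $\hat\sigma_i$ be the sign of $\langle\hat h,f_{1,i}\rangle$, and let $\Delta$ count the wrong signs. We apply Assouad's argument. Under a uniform $\sigma$, pairing neighboring sign vectors shows that each $\hat\sigma_i$ is wrong with probability at least $(1-1/2)/2=1/4$. So $E\Delta\ge d/4$ for some $\sigma$. Since $\Delta\le d$, it follows that $P(\Delta\ge d/8)\ge1/7$. Finally, $\|\hat h-h_1^\sigma\|^2\ge\omega_1^2\Delta/d$, which proves (a).

**Step 6: Proof of (b).** Here $d=1$ and $s=T$. Let $h=h^{+1}$ and $\mathcal S=\{t:p_t'\le p_t''\}$. Divide the perturbation between the two classes:

$$
h_t'=h_t1\{t\in\mathcal S\},\qquad h_t''=-h_t1\{t\notin\mathcal S\}.
$$

Since $p_t=p_t'$ on $\mathcal S$ and $p_t=p_t''$ elsewhere, $h'$ and $h''$ satisfy Assumption 2 for $p'$ and $p''$, respectively. By (22), each of $m_t'$ and $m_t''$ equals $0$ or $\pm\mathcal A_th_t$. Both laws are therefore well defined.

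Since $h'-h''=h$, (22) also gives $m_t'=m_t''$ for $t<T$ and $m_T'-m_T''=\mathcal A_Th_T$. The right side of (21) is at most $\gamma^2n\mu_T^2\le\gamma^2C_1\le1/4$. The targets differ by

$$
\|h_1'-h_1''\|=\gamma^TJ_1^{-p_1},\qquad \tau'-\tau''=B_0h_1=\tfrac12\gamma^{T+1}\chi_1.\qquad\square
$$

### B.4. Proofs of the theorems

*Proof of Theorem 1.* By (4), $J_t\asymp J_1^{\alpha_t}$. Hence $d_s\asymp J_1^{\delta_s}$ and $\mu_s^{-2}\asymp J_1^{2\alpha_s(p_s+a_s)}$. It follows that

$$
\max_s\frac{d_s}{\mu_s^2}\asymp J_1^{\Gamma},\qquad \mu_T^{-2}\asymp J_1^{\Gamma^\circ}.
$$

Since $\Gamma\ge\Gamma^\circ$, both choices in (7) give $\mu_t^{-2}\lesssim n$ for all $t$. Moreover,

$$
J_t\nu_t^{-2}=(\mu_t^{-2})^{(2a_t+1)/(2a_t+2p_t)},
$$

and this exponent is below one because $p_t>1/2$. So (10) holds.

For $h_1$, we have $\max_sd_s/\mu_s^2\asymp n$. Bound (15) and Proposition 2(a) then both give the order $J_1^{-2p_1}\asymp n^{-2p_1/\Gamma}$.

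For $\tau$, we have $\mu_T^{-2}\asymp n$, and (6) gives $\chi_1^2\asymp n^{-\prod_t\rho_t}$. The upper bound is (16). For the lower bound, use Proposition 2(b) with $p'=p''=p$. When two sample laws are within total variation $1/2$, every estimator errs by at least half the distance between their targets with probability at least $1/4$ under one of them.

Projection onto the ball of radius $n$ does not increase the error for large $n$. After projection, $\mathcal E^c$ contributes at most $4n^2\cdot n^{-3}=4/n$ to the risk, which both rates absorb. $\square$

*Proof of Theorem 2.* **Necessity.** The lower bounds just proved hold with probability bounded away from zero, so $\beta(p)\le\beta^*(p)$.

Next apply Proposition 2(b) to the pair $p,p'$, with $J_1=\lceil n^{1/\Gamma^\circ(p\wedge p')}\rceil$. The squared distance between the two targets is $\gtrsim n^{-\beta^\circ(p\wedge p')}$. Under one of the two laws, every estimator has squared error of at least this order with probability at least $1/4$. Hence $\beta(p)$ and $\beta(p')$ cannot both exceed $\beta^\circ(p\wedge p')$.

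**Sufficiency.** Let the true law lie in $\mathcal M(p)$. It then lies in $\mathcal M(p\wedge p')$ for every $p'$. The direction $v_{pp'}$ depends only on the first half of the sample, so (16) applies conditionally on that half. By (8),

$$
n^{-\beta^*(p)}\le\frac{\varepsilon_p^2}{\log n},\qquad n^{-\beta^\circ(p\wedge p')}\le\frac{\max(\varepsilon_p,\varepsilon_{p'})^2}{\log n}.
$$

Proposition 1, Lemma 1, Markov's inequality, and a union bound show that, with probability $1-O(1/\log n)$,

$$
\|\hat\theta_p-\theta\|\le\varepsilon_p,\qquad |\langle\tilde\theta_{p\wedge p'}-\theta,v_{pp'}\rangle|\le\max(\varepsilon_p,\varepsilon_{p'})\quad\text{for all }p'.
$$

On this event $p$ is accepted, so the selected index $q$ has $\varepsilon_q\le\varepsilon_p$. Acceptance of $q$ gives

$$
|\langle\hat\theta_q-\tilde\theta_{p\wedge q},v_{pq}\rangle|\le2\varepsilon_p.
$$

The event itself gives the same bound with $\hat\theta_p$ in place of $\hat\theta_q$. Therefore

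$$
\|\hat\theta_p-\hat\theta_q\|=\langle\hat\theta_p-\hat\theta_q,v_{pq}\rangle\le4\varepsilon_p,
$$

and $\|\hat\theta_q-\theta\|\le5\varepsilon_p$. $\square$

*Proof of Theorem 3.* As $J_1\to\infty$, we have $\log(1/\mu_t)\asymp J_t^{a_t}$ and, by (4), $\log J_{t+1}\asymp\log(1/\mu_t)$. Thus $\log\log(1/\mu_{t+1})\asymp\log(1/\mu_t)$. Iterating gives

$$
\log^{(T)}(1/\mu_T)\asymp J_1^{a_1}.
$$

Take $J_1=\lceil\gamma_1(\log^{(T)}n)^{1/a_1}\rceil$ for a constant $\gamma_1$.

If $\gamma_1$ is small, then $\mu_T\ge n^{-1/4}$ for large $n$. Hence $J_t\nu_t^{-2}\le\mu_t^{-2}\lesssim n^{1/2}$, so (10) holds. Also $d_s/(n\mu_s^2)\lesssim J_1n^{-1/2}\to0$. Proposition 1, with the same projection as above, gives both upper bounds.

If $\gamma_1$ is large, then $\mu_T\le1/n$. Proposition 2(b) with $p'=p''=p$ gives both lower bounds. $\square$
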